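# Preference-based Reinforcement Learning without a Planning Oracle: Quasi-Polynomial Time Is Necessary and Sufficient under Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider preference-based reinforcement learning (PbRL) in which the overseer's preference may be non-transitive and may depend on entire trajectories. Under general function approximation, $\sqrt K$ regret over $K$ episodes is known for this problem. The known algorithms, however, optimize over history-dependent policies, which can take time exponential in the horizon $H$. We ask how much computation is needed to compete with every policy whose trajectory probabilities are at most $C$ times those of a reference policy. With deterministic dynamics, best-of-$N$ sampling gives a polynomial answer. With stochastic dynamics, we show that the answer is quasi-polynomial.

Our algorithm matches the Eluder-dimension regret rate of Chen et al. (2022), with no dependence on $C$ in the regret. It only fits models, samples from them, and evaluates them and their confidence widths at single points. Its core is a planner that handles any stochastic environment and any trajectory reward in time quasi-polynomial in $H$, $C$ and the inverse accuracy. At constant accuracy the dependence on the horizon is $H^{O(\log C)}$, and we prove that $H^{\Omega(\log C/\log\log C)}$ evaluations of the preference are necessary. The planner also yields a quasi-polynomial approximation scheme for general optimal stopping.

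## 1. Introduction

In many sequential tasks it is easier to say which of two outcomes is better than to write down a reward. PbRL formalizes this situation: the agent produces two trajectories, and an overseer picks one (Christiano et al., 2017). The overseer's judgment need not be a sum of per-step scores, and it need not be transitive. A good policy may therefore have to randomize and to remember its history.

Chen et al. (2022) showed that this problem is statistically tractable when the transition and preference classes have bounded Eluder dimension. Their algorithm searches over all history-dependent policies, and they asked whether a relaxed version of the problem can also be solved with efficient computation. Later efficient algorithms restrict the preference, for example to linear rewards or to comparisons of final states (Wu & Sun, 2023; Wang et al., 2023). For general trajectory preferences, planning is still left to an oracle.

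Some relaxation is unavoidable, because the overseer may like only one of exponentially many trajectories. We keep the preference and the dynamics general and relax the benchmark. The agent receives a reference policy, such as a pretrained model, and must compete with every policy that makes no trajectory more than $C$ times as likely as the reference does. This *coverage* condition is standard in the theory of language-model alignment. With deterministic dynamics and a scalar reward, it makes planning easy: sample about $C$ trajectories and keep the best.

Two obstacles arise beyond that case. First, under stochastic transitions the best sampled trajectory may simply have been lucky, and the agent cannot replay it. Separating skill from luck calls for nested simulation, whose depth is $H$ in the classical approach (Kearns et al., 2002). Second, a general preference calls for an equilibrium. Computing one through repeated policy updates threatens to add a level of nesting with every update.

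We overcome both obstacles. Our contributions are as follows.

- We give a planner that competes with every covered policy up to error $\epsilon$, in any stochastic environment and for any trajectory reward. With $A$ actions, its nesting depth is $O(\min\{\epsilon^{-1}\log C,\ \log(CHA/\epsilon)\log(1/\epsilon)\})$. It uses no value-function class.
- We obtain a PbRL algorithm with $\sqrt K$ regret under general function approximation, quasi-polynomial running time, and no planning oracle. The bound holds even against a comparator chosen anew in each episode.
- We prove that polynomial time is impossible with black-box access to the preference, even when the transitions are known. At constant accuracy, the upper and lower exponents differ by a factor of $O(\log\log C)$.
- Given a simulator, we remove function approximation altogether. We also obtain a quasi-polynomial scheme for path-dependent optimal stopping.

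## 2. Related Work

**Preference-based RL.** A randomized policy that ties or beats every competitor is called a von Neumann winner (Dudík et al., 2015). Our statistical model and confidence sets come from Chen et al. (2022). Wang et al. (2023) treat broader model classes, and their computationally efficient method for general preferences requires dependence on final states only. Wu & Sun (2023) give an efficient algorithm for linear MDPs with linear rewards. Liu et al. (2026) do so for adversarial linear MDPs with aggregate feedback. Chen et al. (2025) allow general function classes with additive rewards, using a global optimistic optimization. Self-play methods (Swamy et al., 2024; Shani et al., 2024) handle general preferences, provided that their policy updates can be carried out. The cost of such steps is our subject.

**Coverage and computation.** Huang et al. (2025) analyze best-of-$N$ sampling and its variants under coverage. Foster et al. (2025) show that coverage governs the running time of exploration with linear softmax policies. In both works the learner controls the whole response, so there are no stochastic transitions between its actions.

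**Planning with a simulator.** Sparse sampling (Kearns et al., 2002) does not depend on the number of states, but it is exponential in the horizon. Grill et al. (2019) obtain polynomial dependence on $1/\epsilon$ for a fixed discount factor and a fixed entropy regularization. For optimal stopping, Goldberg & Chen (2018) obtain a polynomial in $H$ whose degree is of order $1/\epsilon$. We know of no earlier bound that is quasi-polynomial jointly in $H$ and $1/\epsilon$, either for optimal stopping or under coverage.

**Techniques.** Local quadratic convergence of soft policy iteration is known for discounted MDPs (Cen et al., 2022). We prove a version whose convergence region does not shrink with the horizon. Our temperature schedule has the linear-then-geometric form used by Bezáková et al. (2008). Online learning with an oracle that is only required to match a benchmark was studied by Kakade et al. (2009) and Garber (2017). Our lower bound uses the Wright–Fisher model and its genealogy (Kingman, 1982).

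## 3. Preliminaries

### 3.1. PbRL with Trajectory Preferences

An episodic MDP has a finite state space $\mathcal S$, an action space $\mathcal A$ of size $A\ge2$, a horizon $H\ge2$, a fixed initial state $s_1$, and a transition kernel $\mathbb P$. The state space may be exponentially large, since our costs depend only on $\log|\mathcal S|$. A trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)\in\operatorname{Traj}$ has *histories* $x_h=(s_1,a_1,\dots,s_h)$. A policy maps histories to distributions over actions.

The preference $\mathbb T:\operatorname{Traj}^2\to[0,1]$ satisfies $\mathbb T(\tau,\tau')+\mathbb T(\tau',\tau)=1$. When a policy appears in place of a trajectory, we take the expectation over an independent rollout of that policy.

In episode $k$, the agent chooses a distribution $q_k$ over pairs of policies, draws a pair, and runs both policies. It observes the trajectories $\tau_{k,1},\tau_{k,2}$ and a bit $o_k$ with mean $\mathbb T(\tau_{k,1},\tau_{k,2})$.

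**Definition 3.1 (Covered policies).** Given a reference policy $\pi_{\rm ref}$ and $C\ge2$, let
$$\Pi_C=\Big\{\pi:\ \prod_{h=1}^H\pi(a_h|x_h)\le C\prod_{h=1}^H\pi_{\rm ref}(a_h|x_h)\ \text{ for all }\tau\Big\}.$$

The agent's own policies need not lie in $\Pi_C$. Its regret is
$$\operatorname{Reg}_C(K)=\sum_{k=1}^K\ \max_{\pi\in\Pi_C}\ \mathbb E_{(\pi_1,\pi_2)\sim q_k}\big[\mathbb T(\pi,\pi_1)+\mathbb T(\pi,\pi_2)-1\big].$$

Chen et al. (2022) compare with one fixed winner. If that winner is covered, their regret exceeds ours by at most a martingale term of order $\sqrt K$. For a uniform reference and $C=A^H$, every policy is covered.

### 3.2. General Function Approximation

We assume $\mathbb P\in\mathcal P$ and $\mathbb T\in\mathcal F_{\mathbb T}$, for known classes of kernels and preferences. Let $\mathcal F_{\mathbb P}$ consist of the maps $(s,a,V)\mapsto\sum_{s'}P(s'|s,a)V(s')$, where $P\in\mathcal P$ and $V:\mathcal S\to[0,1]$.

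**Definition 3.2 (Eluder dimension; Russo & Van Roy, 2013).** The $\alpha$-Eluder dimension of $\mathcal F$ is the largest length of a sequence $z_1,z_2,\dots$ with the following property for some $\alpha'\ge\alpha$. For every $i$, there are $f,f'\in\mathcal F$ with $\sum_{j<i}(f-f')^2(z_j)\le\alpha'^2$ and $(f-f')(z_i)>\alpha'$.

We write $d_{\mathbb P},d_{\mathbb T}$ for the Eluder dimensions of the two classes and $\mathcal N_{\mathbb P},\mathcal N_{\mathbb T}$ for their sup-norm covering numbers, all at scale $1/(2HK)$.

### 3.3. Computational Model

The agent can do four things:

1. Fit a model by least squares.
2. Sample a next state from a fitted kernel.
3. Evaluate a fitted preference or a confidence width at one point (widths are defined in Section 4.1).
4. Evaluate $\pi_{\rm ref}(a|x)$.

None of these operations optimizes over policies or trajectories. *Cost* counts these calls, together with arithmetic operations (including $\exp$ and $\log$) and elementary random draws. For $\epsilon,\delta\in(0,1/2]$, put
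$$n=\frac{HA}{\epsilon}\log\frac{C|\mathcal S|K}{\delta},\qquad D=\min\Big\{\frac{\log C}{\epsilon},\ \log\frac{CHA}{\epsilon}\,\log\frac1\epsilon\Big\}.$$
In statements that involve no episodes, take $K=1$.

## 4. Main Results for Preference-based RL

### 4.1. Algorithm

The algorithm has three parts: a planner for trajectory rewards, a routine that turns it into a choice of policy pairs, and an outer learning loop.

**Planning by local cooling.** Fix a kernel $P$ and a reward $r:\operatorname{Traj}\to[0,1]$. Smooth the reference policy to
$$\mu(a|x)=\Big(1-\frac1{2H}\Big)\pi_{\rm ref}(a|x)+\frac1{2HA}.$$
Write $\mathrm{KL}_x(\pi\|\mu)$ for the divergence between the two action distributions at $x$. Given a *temperature* $\beta(x)>0$ at each history, define
$$V^\pi_\beta(x_h)=\mathbb E_\pi\Big[r(\tau)-\sum_{i\ge h}\beta(x_i)\,\mathrm{KL}_{x_i}(\pi\|\mu)\ \Big|\ x_h\Big].$$
Let $Q_\beta^\pi(x_h,a)$ be the same expectation given $a_h=a$, with the sum over $i>h$.

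The planner alternates one policy improvement with one reduction of the temperature. It stops cooling wherever its policy has moved too far from $\mu$. This permits fast cooling elsewhere, and it loses little because covered policies rarely reach such histories. The parameters are
$$\Theta=\frac{4\log(2C)}\epsilon,\qquad L=\log\frac{600\,CH\Theta}\epsilon,\qquad\Lambda=L+\log(2HA),$$
$$\theta_0=\frac1{16},\qquad\theta_{t+1}=\theta_t+\frac{1+\theta_t/\Lambda}{128},\qquad\lambda_t=\frac1{\theta_t}.$$
Let $I$ be the first index with $\theta_I\ge\Theta$. The sample size $m=n^{O(1)}$ is fixed in Lemma A.1.

> **Algorithm 1: Plan$(P,r,\epsilon,\delta)$**
>
> Let $\pi_0=\mu$ and $\beta_0\equiv\lambda_0$, and let $\mathcal X_0$ contain all histories. For $t=0,\dots,I-1$:
>
> 1. Let $\hat Q_t(x,a)$ estimate $Q^{\pi_t}_{\beta_t}(x,a)$ by averaging $m$ independent rollouts of $\pi_t$.
> 2. Set $\pi_{t+1}(a|x)\propto\mu(a|x)\exp\big(\hat Q_t(x,a)/\beta_t(x)\big)$.
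> 3. Let $\mathcal X_{t+1}$ contain those $x_h\in\mathcal X_t$ for which $\sum_{i=u}^v\log\frac{\pi_{t+1}(a_i|x_i)}{\mu(a_i|x_i)}\le L$ for all $1\le u\le v<h$.
> 4. Set $\beta_{t+1}=\lambda_{t+1}$ on $\mathcal X_{t+1}$, and $\beta_{t+1}=\beta_t$ elsewhere.
>
> Return $\pi_I$.

These steps define exponentially large tables, which are never written out. An entry is computed recursively when first requested and is then stored. Each $\hat Q_t(x,a)$ uses its own independent randomness, so the order of the requests does not affect the law of the tables.

**Policy pairs.** Let $M:\operatorname{Traj}^2\to[-\frac12,\frac12]$ be antisymmetric, let $b:\operatorname{Traj}^2\to[0,3]$ be a symmetric exploration bonus, and put $U=M+b$. We maintain a fictitious opponent as a weight function $f_j$ on reference trajectories. This function need not come from any policy, so it can be updated without calling the planner. Set
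$$\xi=\frac\epsilon{80},\quad G=24C,\quad\eta=\frac\xi{G^2},\quad J=\Big\lceil\frac C{\eta\xi}\Big\rceil,\quad m'=\Big\lceil\frac{2G^2}{\xi^2}\log\frac{12J|\operatorname{Traj}|}\delta\Big\rceil.$$

> **Algorithm 2: Pairs$(P,M,b,\epsilon,\delta)$**
>
> Let $f_1\equiv0$ and $\sigma_0=\pi_{\rm ref}$. For $j=1,\dots,J$, with all rollouts taken under $P$:
>
> 1. Draw $m'$ rollouts $y_l$ of $\pi_{\rm ref}$ and $m'$ rollouts $z_l$ of $\sigma_{j-1}$.
> 2. Set $\hat g_j=\frac1{m'}\sum_l\big[f_j(y_l)U(\cdot,y_l)+2b(\cdot,z_l)\big]$ and $R_j=6+\frac4{m'}\sum_lf_j(y_l)$.
> 3. Set $\sigma_j=\mathrm{Plan}\big(P,\ \frac12+\frac{\hat g_j}{2R_j},\ \xi,\ \frac\delta{2J}\big)$.
> 4. Draw $m'$ rollouts $z'_l$ of $\sigma_j$, and set $\hat u_j=\frac1{m'}\sum_lU(\cdot,z'_l)$.
> 5. Let $f_{j+1}$ be $f_j+\eta(\hat u_j-\hat g_j-10\xi)$, clipped pointwise to $[0,C]$.
>
> Return the uniform distribution on the pairs $(\sigma_{j-1},\sigma_j)$, $1\le j\le J$.

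**Confidence sets and bonuses.** This part follows Chen et al. (2022). For either class, let $\hat f_k$ be the least-squares fit to the data $(z_p,y_p)$ collected before episode $k$. Define
$$\mathcal B_k=\Big\{f:\sum_p(f-\hat f_k)^2(z_p)\le\iota\Big\},\qquad w_k(z)=\sup_{f,f'\in\mathcal B_k}(f-f')(z).$$
The radii are $\iota_{\mathbb T}=c_0\log(K\mathcal N_{\mathbb T}/\delta)$ and $\iota_{\mathbb P}=c_0\log(HK\mathcal N_{\mathbb P}/\delta)$, for a large absolute constant $c_0$.

The preference data are $((\tau_{k,1},\tau_{k,2}),o_k)$. For transitions, a width query at $(s,a)$ returns $w_{\mathbb P,k}(s,a)=\max_Vw_{\mathbb P,k}(s,a,V)$ and a maximizer $V$. An observed transition $(s,a,s')$ contributes the datum $((s,a,V),V(s'))$ for this $V$. Finally, let
$$e_k(\tau,\tau')=\min\Big\{1,\ w_{\mathbb T,k}(\tau,\tau')+\sum_{h<H}\big[w_{\mathbb P,k}(s_h,a_h)+w_{\mathbb P,k}(s'_h,a'_h)\big]\Big\}.$$
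This function is symmetric in its two arguments.

> **Algorithm 3: PbRL by local cooling**
>
> In episode $k=1,\dots,K$:
>
> 1. Fit $\hat{\mathbb P}_k$ and $\hat{\mathbb T}_k$.
> 2. Set $q_k=\mathrm{Pairs}\big(\hat{\mathbb P}_k,\ \hat{\mathbb T}_k-\frac12,\ 3e_k,\ \epsilon,\ \frac\delta{4K}\big)$.
> 3. Run a pair drawn from $q_k$, and record the transitions and the comparison.

### 4.2. Regret and Computational Upper Bounds

**Theorem 4.1.** *Algorithm 3 has cost $n^{O(D)}$ per episode. With probability at least $1-\delta$,*
$$\operatorname{Reg}_C(K)\le O\Big(\sqrt{d_{\mathbb P}HK\iota_{\mathbb P}}+\sqrt{d_{\mathbb T}K\iota_{\mathbb T}}+Hd_{\mathbb P}+d_{\mathbb T}+\sqrt{K\log(1/\delta)}\Big)+\epsilon K.$$

Taking $\epsilon=1/(2\sqrt K)$ gives $\sqrt K$ regret at cost $n^{O(\log(CHAK)\log(2K))}$. Coverage affects the cost and the benchmark, and it does not appear in the regret bound. The theorem is proved in Appendix C from the next two results.

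**Theorem 4.2 (Planning under coverage).** *For every kernel $P$ and reward $r:\operatorname{Traj}\to[0,1]$, with probability at least $1-\delta$, Algorithm 1 defines a policy with*
$$r(\pi_I)\ge\max_{\pi\in\Pi_C}r(\pi)-\epsilon.$$
*Computing $\pi_I(\cdot|x)$ at any history costs $n^{O(D)}$, counting samples from $P$ and evaluations of $r$. The kernel may depend on the whole history.*

**Proposition 4.3.** *With probability at least $1-\delta$, the output $q$ of Algorithm 2 satisfies, with rollouts under $P$,*
$$\max_{\pi\in\Pi_C}\mathbb E_q\big[U(\pi,\pi_1)+U(\pi,\pi_2)\big]\le4\,\mathbb E_q\,b(\pi_1,\pi_2)+\epsilon.$$
*Constructing $q$ and running a pair drawn from it cost $n^{O(D)}$, counting evaluations of $M$ and $b$.*

The proofs are in Appendices A and B.

**Remark 4.4 (Deterministic dynamics).** A policy gives probability at least $\epsilon$ to trajectories whose reward is at least its mean minus $\epsilon$. If the policy is covered, the reference gives them probability at least $\epsilon/C$. For deterministic kernels, Plan can therefore be replaced by the best of $\lceil(C/\epsilon)\log(1/\delta)\rceil$ reference trajectories. Algorithm 3 then has polynomial cost.

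### 4.3. Lower Bound

With stochastic transitions, polynomial cost is impossible.

**Theorem 4.5.** *Let $C\ge400$ and $H\ge(100\log C)^3$. Let $\ell$ be the largest integer with $4(100\ell)^\ell\le C$, so that $\ell=\Theta(\log C/\log\log C)$. Take $|\mathcal S|=A=2H^6$, with uniform transitions and a uniform reference policy.*

*There is a distribution over rewards $r:\operatorname{Traj}\to\{0,1\}$ such that the following holds for*
$$\mathbb T(\tau,\tau')=\tfrac12\big(1+r(\tau)-r(\tau')\big).$$
*Suppose a randomized algorithm accesses $\mathbb T$ only through comparisons and exact evaluations, at most $H^{\ell/12}/10$ in total, including those made while running its policies. Then $\mathbb E\operatorname{Reg}_C(K)\ge K/4$.*

The transitions here are known, and $\mathcal F_{\mathbb T}$ can be the singleton containing the black-box function $\mathbb T$. Fitting is then trivial and all widths vanish, so the theorem applies to the model of Section 3.3. Setting $C=H$ rules out polynomial cost with $\operatorname{poly}(H)\sqrt K$ regret. On these instances, for small constant $\epsilon$ and $\delta$, the cost of a single episode lies between
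$$H^{\Omega(\log C/\log\log C)}\qquad\text{and}\qquad H^{O(\log C)}.$$

The construction, given in Appendix D, is a chain of $\ell$ blocks. The outcome of each block is driven either by the agent's actions or by chance, and it determines which of the two drives the next block. Telling the two apart costs a factor of $H^{\Omega(1)}$ per block, and these factors multiply.

## 5. Learning without Function Approximation

Suppose the agent has a *simulator*, which samples the true next state from any history and action. No model class is then needed.

**Corollary 5.1.** *Suppose the agent has a simulator and may request a comparison of any two trajectories, including while it acts. For arbitrary dynamics and an arbitrary preference, with probability at least $1-\delta$ it obtains a mixture of policies $\hat\pi$ such that $\mathbb T(\pi,\hat\pi)\le\frac12+\epsilon$ for all $\pi\in\Pi_C$. Constructing $\hat\pi$ and running it for one episode take $n^{O(D)}$ operations, simulator calls and comparisons.*

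*Proof.* For each unordered pair of distinct trajectories, define $\hat{\mathbb T}$ by averaging $O(\epsilon^{-2}\log(|\operatorname{Traj}|/\delta))$ comparisons, made when the pair is first needed. Put $\hat{\mathbb T}=\frac12$ on the diagonal. By Hoeffding's inequality and a union bound, $\|\hat{\mathbb T}-\mathbb T\|_\infty\le\epsilon/2$ with probability at least $1-\delta/2$. Apply Proposition 4.3 with $M=\hat{\mathbb T}-\frac12$, $b=0$ and failure probability $\delta/2$. Let $\hat\pi$ be a uniformly chosen member of a pair drawn from $q$. ∎

Theorem 4.5 with $K=1$ shows that $H^{\Omega(\log C/\log\log C)}$ comparisons are necessary here, whatever the computing power.

**Corollary 5.2 (Optimal stopping).** *Let $s_1,\dots,s_H$ be any process on $\mathcal S$ with a simulator, and let $Y_h\in[0,1]$ be payoffs that can be evaluated from $s_1,\dots,s_h$. With probability at least $1-\delta$, one obtains an $\epsilon$-optimal stopping rule that costs $n^{O(\log(H/\epsilon)\log(1/\epsilon))}$ per decision, where $n$ is evaluated at $A=2$ and $C=3H$.*

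*Proof.* Use the actions "stop" and "continue". The reward is the payoff at the first "stop", or $Y_H$ if there is none. Let $\pi_{\rm ref}$ say "stop" with probability $1/H$ at each step. A stopping rule that follows $\pi_{\rm ref}$ after it stops has likelihood ratio at most $H(1-1/H)^{-(H-1)}\le3H$. Apply Theorem 4.2. ∎

The scheme of Goldberg & Chen (2018) is faster for fixed $\epsilon$, but its bound is exponential in a power of $1/\epsilon$. Corollary 5.2 remains quasi-polynomial when $\epsilon=1/\operatorname{poly}(H)$.

## 6. Conclusion

Under coverage, PbRL with general trajectory preferences and stochastic dynamics can be solved without a planning oracle. Quasi-polynomial computation suffices for $\sqrt K$ regret, and it is necessary for black-box preferences.

Several questions remain. At $\epsilon\approx K^{-1/2}$, our upper exponent is a product of two logarithms, while the lower exponent has only one. Our policies may leave $\Pi_C$, and we do not know the cost of staying inside it. The constants in the exponent are large, so the algorithm is not yet practical. Finally, the lower bound leaves room for methods that use the internal structure of a preference model.

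## A. Proof of Theorem 4.2

For a function $F$ of histories, $\mathbb E_\rho[\sum F\mid x]$ denotes the expected sum of $F$ over $x$ and the histories that follow it under $\rho$. We drop the subscript of $\mathrm{KL}_x$ inside such sums.

We use the Gibbs identity. If $p(a)\propto\mu(a)e^{Q(a)/\beta}$, then every distribution $\rho$ satisfies
$$\mathbb E_\rho Q-\beta\,\mathrm{KL}(\rho\|\mu)=\beta\log\mathbb E_\mu e^{Q/\beta}-\beta\,\mathrm{KL}(\rho\|p).\tag{1}$$
By backward induction, the policy $\pi^*_\beta\propto\mu\exp(Q^*_\beta/\beta)$ attains the optimal values $V_\beta^*,Q_\beta^*$ at every history. Moreover, every policy $\rho$ satisfies
$$\begin{aligned}V^*_\beta(x)-V^\rho_\beta(x)&=\beta(x)\,\mathrm{KL}_x(\rho\|\pi^*_\beta)+\mathbb E_{a\sim\rho}(Q^*_\beta-Q^\rho_\beta)(x,a)\\&=\mathbb E_\rho\Big[\sum\beta\,\mathrm{KL}(\rho\|\pi^*_\beta)\ \Big|\ x\Big].\end{aligned}\tag{2}$$

The following facts are immediate from the definitions. Each $\mathcal X_t$ is closed under taking prefixes. We have $\lambda_t\le\beta_t\le16$, with $\beta_t=\lambda_t$ on $\mathcal X_t$. Also $\Lambda\ge2$ and $\theta_{t+1}\le2\theta_t$, so $\theta_I\le2\Theta$.

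**Lemma A.1.** *Let $\zeta=\lambda_I/(160H)$ and*
$$m=\Big\lceil\big(1+16H\log(2HA)\big)^2\,\zeta^{-2}\log\frac{2IH(|\mathcal S|A)^H}\delta\Big\rceil.$$
*With probability at least $1-\delta$, $\|\hat Q_t-Q^{\pi_t}_{\beta_t}\|_\infty\le\zeta$ for all $t<I$.*

*Proof.* Condition on the randomness of the stages before $t$. This fixes $\pi_t$ and $\beta_t$. Since $\mu\ge1/(2HA)$, each return lies in $[-16H\log(2HA),1]$. Apply Hoeffding's inequality and a union bound over $(t,x,a)$. ∎

We work on this event and prove by induction that
$$V^*_{\beta_t}(x)-V^{\pi_t}_{\beta_t}(x)\le\lambda_t/16\qquad\text{for all }x.\tag{3}$$
For $t=0$ this holds because $V^*_{\beta_0}\le1$, $V^\mu_{\beta_0}\ge0$ and $\lambda_0=16$.

The next two lemmas assume (3) at stage $t$. We write $\pi,\beta,\lambda,\theta,\hat Q$ for the objects of stage $t$, and $\pi',\beta',\lambda',\theta',\mathcal X'$ for those of stage $t+1$.

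**Lemma A.2 (Improvement).** *For all $x$, $V^*_\beta(x)-V^{\pi'}_\beta(x)\le3\lambda/256$.*

*Proof.* Put $w=\lambda/16$, so that $\zeta\le w/(10H)$. Let $W(x)=(V^*_\beta-V^\pi_\beta)(x)$ and $W(x,a)=(Q^*_\beta-Q^\pi_\beta)(x,a)$. Both lie in $[0,w]$. The second is the mean of $W$ at the next history, where $W=0$ after the last action. Let $\hat W=Q^*_\beta-\hat Q$, which is within $\zeta$ of $W(x,a)$.

Fix $x$. Means and variances over $a$ are taken under $\pi'(\cdot|x)$. We have $\pi^*_\beta\propto\pi'e^{\hat W/\beta}$ and $|\hat W-\mathbb E\hat W|\le w+2\zeta\le\beta$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\beta\,\mathrm{KL}_x(\pi'\|\pi^*_\beta)=\beta\log\mathbb E\,e^{(\hat W-\mathbb E\hat W)/\beta}\le\frac{\operatorname{Var}\hat W}\beta\le\frac{2\operatorname{Var}W(x,a)+2\zeta^2}\lambda.\tag{4}$$

Next we bound the sum of these variances. By (1), $\pi'$ minimizes $\beta\,\mathrm{KL}_x(\rho\|\pi^*_\beta)+\mathbb E_{a\sim\rho}\hat W$ over $\rho$. By (2), this objective is at most $W(x)+\zeta$ at $\rho=\pi$. Hence
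$$\mathbb E\,W(x,a)\le W(x)+2\zeta.$$
On $[0,w]$, the function $\varphi(u)=u(2w-u)$ is increasing, concave and $2w$-Lipschitz, with values in $[0,w^2]$. Let $x^+$ be the next history under $\pi'$. Then
$$\begin{aligned}\mathbb E\,\varphi(W(x^+))&\le\mathbb E\,\varphi(W(x,a))=\varphi(\mathbb E\,W(x,a))-\operatorname{Var}W(x,a)\\&\le\varphi(W(x))+4w\zeta-\operatorname{Var}W(x,a).\end{aligned}$$
Telescoping along a rollout of $\pi'$ bounds the expected sum of the variances by $w^2+4Hw\zeta$. Combining this with (2) and (4),
$$V^*_\beta(x)-V^{\pi'}_\beta(x)\le\frac{2w^2+8Hw\zeta+2H\zeta^2}\lambda\le\frac{3w^2}\lambda=\frac{3\lambda}{256}.\qquad∎$$

**Lemma A.3 (Cooling).** *For all $x$, $V^*_{\beta'}(x)\le V^*_\beta(x)+\lambda'/32$.*

*Proof.* Fix $x$, let $\rho=\pi^*_{\beta'}$, and put
$$\kappa_\mu=\mathbb E_\rho\Big[\sum\mathbf 1_{\mathcal X'}\,\mathrm{KL}(\rho\|\mu)\ \Big|\ x\Big].$$
The temperatures differ only on $\mathcal X'$, where they equal $\lambda$ and $\lambda'$. Therefore
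$$V^*_{\beta'}(x)=V^\rho_\beta(x)+(\lambda-\lambda')\kappa_\mu,\qquad\lambda-\lambda'=\frac{\lambda'}{128}\Big(\frac1\theta+\frac1\Lambda\Big)\le\frac{\lambda'}{64\min\{\theta,\Lambda\}}.\tag{5}$$
It suffices to show that $\kappa_\mu\le2\min\{\theta,\Lambda\}$.

*Case $\theta\le\Lambda$.* We have $0\le V^\mu_{\beta'}(x)\le V^\rho_{\beta'}(x)\le1-\lambda'\kappa_\mu$. Thus $\kappa_\mu\le\theta'\le2\theta$.

*Case $\theta>\Lambda$.* Let $\kappa=\mathbb E_\rho[\sum\mathrm{KL}(\rho\|\pi')\mid x]$. Along any continuation of $x$, the histories in $\mathcal X'$ form an initial segment. The sum of $\log(\pi'(a_i|x_i)/\mu(a_i|x_i))$ over this segment is at most $\Lambda$. Indeed, the last term is at most $\log(2HA)$, and the other terms sum to at most $L$ by step 3 of Algorithm 1. Writing $\log(\rho/\mu)=\log(\rho/\pi')+\log(\pi'/\mu)$ gives
$$\kappa_\mu\le\kappa+\Lambda.\tag{6}$$

It remains to bound $\kappa$. For any policy $\sigma$ and history $y=x_h$, telescoping gives
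$$V^\sigma_\beta(y)-V^\pi_\beta(y)=\mathbb E_\sigma\Big[\sum_{i\ge h}\big(Q^\pi_\beta(x_i,a_i)-\beta(x_i)\mathrm{KL}_{x_i}(\sigma\|\mu)-V^\pi_\beta(x_i)\big)\ \Big|\ y\Big].$$
Substitute $V^\pi_\beta=\mathbb E_{a\sim\pi}Q^\pi_\beta-\beta\,\mathrm{KL}(\pi\|\mu)$, replace both copies of $Q^\pi_\beta$ by $\hat Q$, and apply (1) twice. With $F=\beta\,\mathrm{KL}(\pi\|\pi')\ge0$, we obtain
$$\Big|V^\sigma_\beta(y)-V^\pi_\beta(y)-\mathbb E_\sigma\Big[\sum\big(F-\beta\,\mathrm{KL}(\sigma\|\pi')\big)\ \Big|\ y\Big]\Big|\le2H\zeta\le\frac\lambda{80}.\tag{7}$$

Taking $\sigma=\pi'$ and using (3) shows that $\mathbb E_{\pi'}[\sum F\mid y]\le\lambda/8$ for every $y$. Lemma E.1 then gives $\mathbb E_\rho[\sum F\mid x]\le\frac\lambda2(\kappa+1)$. Now take $\sigma=\rho$ in (7) and use $\beta\ge\lambda$:
$$V^\rho_\beta(x)-V^\pi_\beta(x)\le\frac\lambda2(1-\kappa)+\frac\lambda{80}.$$
On the other hand, $V^*_{\beta'}\ge V^\pi_{\beta'}\ge V^\pi_\beta$. So (5) and (6) give
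$$V^\rho_\beta(x)-V^\pi_\beta(x)\ge-\frac\lambda{64\Lambda}(\kappa+\Lambda)\ge-\frac\lambda{64}(\kappa+1).$$
The last two displays imply $\kappa\le2$. By (6), $\kappa_\mu\le2\Lambda$. ∎

**Lemma A.4.** *Under every $\pi\in\Pi_C$, the probability that $x_H\notin\mathcal X_I$ is at most $\epsilon/2$.*

*Proof.* Fix the planner's randomness. Under $\mu$, for fixed $t$ and $u$, the products $\prod_{i=u}^v\pi_t(a_i|x_i)/\mu(a_i|x_i)$ form a nonnegative martingale in $v$ with mean one. By Ville's inequality, they exceed $e^L$ with probability at most $e^{-L}$. Hence $x_H\notin\mathcal X_I$ has probability at most $IHe^{-L}$ under $\mu$.

Since $(1-\frac1{2H})^H\ge\frac12$, the trajectory likelihood ratio of $\pi$ to $\mu$ is at most $2C$. Also $I\le128\Theta+1\le150\Theta$. Thus the probability under $\pi$ is at most $2CIHe^{-L}\le\epsilon/2$. ∎

*Proof of Theorem 4.2.* Lowering temperatures can only increase the value of a policy. Lemmas A.2 and A.3 therefore give
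$$V^*_{\beta'}-V^{\pi'}_{\beta'}\le\frac{3\lambda}{256}+\frac{\lambda'}{32}\le\frac{\lambda'}{16},$$
where we used $\lambda\le2\lambda'$. This completes the induction for (3).

Fix $\pi\in\Pi_C$. Let $\rho$ follow $\pi$ on $\mathcal X_I$ and follow $\mu$ elsewhere. By Lemma A.4, $r(\rho)\ge r(\pi)-\epsilon/2$. The policy $\rho$ pays a KL penalty only on $\mathcal X_I$, where it agrees with $\pi$ and the temperature is $\lambda_I$. Its expected penalty is thus at most $\lambda_I\,\mathbb E_\pi\sum\mathrm{KL}(\pi\|\mu)\le\lambda_I\log(2C)$. By (3) and $\lambda_I\le1/\Theta$,
$$r(\pi_I)\ge V^{\pi_I}_{\beta_I}(s_1)\ge r(\pi)-\frac\epsilon2-\lambda_I\Big(\log(2C)+\frac1{16}\Big)\ge r(\pi)-\epsilon.$$

For the cost, note that $\Lambda+\theta_{t+1}=(\Lambda+\theta_t)(1+\frac1{128\Lambda})$. Hence
$$I=O\big(1+\Lambda\log(1+\Theta/\Lambda)\big)=O(D).$$
The last step uses $\Lambda\log(1+\Theta/\Lambda)\le\Theta$, together with $\Theta/\Lambda\le4/\epsilon$ and $\Lambda=O(\log(CHA/\epsilon))$.

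Let $c_t$ bound the cost of computing $\pi_t$, $\beta_t$ and membership in $\mathcal X_t$ at all prefixes of one history. Stage $t+1$ needs these quantities for stage $t$, and at most $HAm$ rollouts. Each rollout uses at most $H$ such computations, $H$ transition samples and one evaluation of $r$. Thus $c_{t+1}\le n^{O(1)}c_t$, and $c_I=n^{O(D)}$. The Markov property of $P$ was never used. ∎

## B. Proof of Proposition 4.3

Let $\nu$ be the trajectory law of $\pi_{\rm ref}$ under $P$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\nu)$. When a weight function $f$ appears in place of a trajectory, we integrate against $f\,d\nu$. Write $|f|=\langle f,1\rangle$, and define
$$g_j=U(\cdot,f_j)+2b(\cdot,\sigma_{j-1}),\qquad u_j=U(\cdot,\sigma_j),\qquad d_j=\hat u_j-\hat g_j-10\xi.$$
Since $|U|\le4$ and $0\le b\le3$, we have $\|\hat g_j\|_\infty\le R_j$ and $\|d_j\|_\infty\le G$. In particular, the rewards passed to Plan lie in $[0,1]$.

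By Hoeffding's inequality, Theorem 4.2 and a union bound, with probability at least $1-\delta$ every call to Plan succeeds and, for all $j$,
$$\|\hat g_j-g_j\|_\infty\le\xi,\qquad\|\hat u_j-u_j\|_\infty\le\xi,\qquad R_j\le4|f_j|+10.$$
We work on this event.

Fix $\pi\in\Pi_C$. Its density $f^*$ with respect to $\nu$ lies in $[0,C]$, with $|f^*|=1$ and $\|f^*\|^2\le C$. Clipping cannot increase the distance to $f^*$, so
$$\|f_{j+1}-f^*\|^2\le\|f_j-f^*\|^2-2\eta\langle f^*-f_j,d_j\rangle+\eta^2G^2.$$
Summing over $j$ gives
$$\frac1J\sum_j\langle f^*-f_j,d_j\rangle\le\frac C{2\eta J}+\frac{\eta G^2}2\le\xi.\tag{8}$$

The accuracy of the estimates implies
$$\langle f^*-f_j,d_j\rangle\ge U(\pi,\sigma_j)-g_j(\pi)-U(f_j,\sigma_j)+g_j(f_j)-2\xi(1+|f_j|)+10\xi(|f_j|-1).$$
The guarantee of Plan implies
$$g_j(\pi)\le g_j(\sigma_j)+2\xi+2R_j\xi\le g_j(\sigma_j)+\xi(8|f_j|+22).$$
Since $M$ is antisymmetric, $b$ is symmetric and nonnegative, and $f_j\ge0$,
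$$g_j(\sigma_j)+U(f_j,\sigma_j)=2b(f_j,\sigma_j)+2b(\sigma_{j-1},\sigma_j),\qquad g_j(f_j)\ge2b(f_j,\sigma_{j-1}).$$
When we combine the last three displays, the terms in $|f_j|$ cancel:
$$U(\pi,\sigma_j)\le\langle f^*-f_j,d_j\rangle+2b(\sigma_{j-1},\sigma_j)+2\big[b(f_j,\sigma_j)-b(f_j,\sigma_{j-1})\big]+34\xi.$$
Because $f_1=0$, the bracketed terms sum to
$$b(f_J,\sigma_J)+\sum_{j<J}b(f_j-f_{j+1},\sigma_j)\le3C+3\eta GJ\le\xi J/2.$$
Together with (8), this yields
$$\frac1J\sum_jU(\pi,\sigma_j)\le\frac2J\sum_jb(\sigma_{j-1},\sigma_j)+36\xi.$$
Replacing $\sigma_j$ by $\sigma_{j-1}$ on the left changes the average by at most $8/J\le\xi$. Adding the two bounds proves the inequality, since $73\xi\le\epsilon$.

For the cost, each $\hat g_j$ and $\hat u_j$ is a weighted sum over stored trajectories with stored weights. Evaluating these functions, or $f_j$, takes $O(Jm')$ evaluations of $M$ and $b$ and never runs a policy. Calls to Plan are therefore not nested inside one another. The total cost is $\operatorname{poly}(C,n)\cdot n^{O(D)}$, which is $n^{O(D)}$ because $D=\Omega(\log C)$. ∎

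## C. Proof of Theorem 4.1

By Lemma E.2, with probability at least $1-\delta/2$ the confidence sets contain the true models in every episode. Denote this event by $\mathcal E$. On $\mathcal E$, we have $|\hat{\mathbb T}_k-\mathbb T|\le e_k$, and $w_{\mathbb P,k}(s,a)$ bounds the total variation distance between $\mathbb P(\cdot|s,a)$ and $\hat{\mathbb P}_k(\cdot|s,a)$.

**Lemma C.1.** *Fix two policies. Let $\mathbb E$ and $\hat{\mathbb E}$ denote expectation over their pair of trajectories under $\mathbb P$ and under $\hat{\mathbb P}_k$. On $\mathcal E$, the total variation distance between the two laws is at most $2\min\{\mathbb E\,e_k,\hat{\mathbb E}\,e_k\}$.*

*Proof.* Generate the two trajectories one after the other. Couple the two models maximally at each transition until they first disagree. Along the process of either model, let $w_i$ be the width at transition $i$. Let $S_i=w_1+\dots+w_i$, and let $S$ be the final sum.

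The first disagreement occurs at an index with $S_i\le1$ with probability at most the mean of $\sum_iw_i\mathbf 1\{S_i\le1\}$. Any other first disagreement requires $S>1$. Each of these two probabilities is at most the mean of $\min\{1,S\}$, and $\min\{1,S\}\le e_k$. ∎

*Proof of Theorem 4.1.* Assume $\mathcal E$, and assume that all $K$ calls to Pairs succeed. The second assumption fails with probability at most $\delta/4$. By Lemma C.1, every pair of policies $(\pi,\pi')$ satisfies
$$\mathbb T(\pi,\pi')-\tfrac12\le\hat{\mathbb E}\big[\hat{\mathbb T}_k-\tfrac12+3e_k\big],\qquad\hat{\mathbb E}\,e_k\le3\,\mathbb E\,e_k.$$
The right side of the first inequality is $U(\pi,\pi')$ for the call to Pairs in episode $k$. Proposition 4.3 and the second inequality then bound the $k$-th term of the regret by
$$36\,\mathbb E\big[e_k(\tau_{k,1},\tau_{k,2})\mid q_k,\ \text{earlier episodes}\big]+\epsilon.$$

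By Azuma's inequality, with probability at least $1-\delta/4$ the sum of these conditional means is at most $\sum_ke_k(\tau_{k,1},\tau_{k,2})+\sqrt{2K\log(4/\delta)}$. The last sum is at most the sum of all widths at the observed data. Apply Lemma E.2 with batches of size $1$ for the preference and $2(H-1)$ for the transitions. The cost bound follows from Proposition 4.3. ∎

## D. Proof of Theorem 4.5

**Construction.** Identify the states and the actions with $\{1,\dots,B\}$, where $B=2H^6$. Put $p=1/(100\ell)$. Let $N$ be the largest multiple of $100\ell$ that is at most $H^{1/3}$. Since $\ell\le\log C$,
$$N\ge H^{1/3}/2\ge50\log C,\qquad\ell N^2+2\le H,\qquad\sqrt N/2\ge H^{1/12}.$$

Divide the pairs $(a_h,s_{h+1})$, $2\le h\le\ell N^2+1$, into $\ell$ consecutive *levels* of $N^2$ pairs each. Every history at the start of a level begins its own *block*. Within a block, a trajectory spells a word $w=(a^1,s^1,\dots,a^{N^2},s^{N^2})$. Write $w_{\le i}$ for its first $i$ pairs.

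Each block has a *type* in $\{0,1\}$ and assigns an *output* in $\{0,1\}$ to each word. A uniform secret bit $\omega$ sets the types at level one: the type is $1$ exactly when $a_1\equiv\omega\pmod2$. The type of each later block is the output of the preceding block on the word that leads to it. The reward is the output at level $\ell$.

Outputs come from a Wright–Fisher population with $N$ individuals in each of the generations $0,\dots,N^2$. In generation $0$, exactly $pN$ individuals carry the label $1$, and the rest carry $0$. Each individual of generation $i$ inherits the label of a uniformly random parent in generation $i-1$. The parent choices are independent random variables, indexed by the block, the individual, and

- the prefix $(w_{\le i-1},a^i)$, if the block has type $1$;
- the prefix $(w_{\le i-1},a^i,s^i)$, if the block has type $0$.

Thus the action selects the next generation in type $1$, and chance selects it in type $0$. The output on $w$ is the label of an individual in the last generation, chosen uniformly and independently for each $w$. Let $X_i$ be the fraction of ones in generation $i$.

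**Lemma D.1.** *There is an event $\mathcal G$, of probability at least $0.99$, on which every policy has expected reward at most $0.02$ given $a_1\not\equiv\omega$. Moreover, $\mathbb E\max_{\pi\in\Pi_C}r(\pi)\ge0.98$.*

*Proof.* Consider a prefix that ends just before the symbol selecting generation $i$. Given the earlier generations and blocks, the $B$ possible values of $X_i$ are independent and have mean $X_{i-1}$. In the last generation of a type-$0$ block, the same is true of the $B$ possible outputs. Let $\mathcal G$ be the event that every such average is within $H^{-2}$ of its mean. By Hoeffding's inequality and a union bound over prefixes,
$$\Pr(\mathcal G^c)\le8HB^{2H}e^{-4H^2}\le0.01.$$

On $\mathcal G$, a type-$0$ block outputs $1$ with probability at most $p+N^2/H^2$, under any policy. If $a_1\not\equiv\omega$, a reward of one requires some type-$0$ block to output $1$. This has probability at most $\ell(p+N^2/H^2)\le0.02$.

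For the second claim, define a policy $\pi$ on $\mathcal G$ as follows. It chooses $a_1$ uniformly among the actions of parity $\omega$. In a type-$1$ block with $X_{i-1}>0$, it chooses $a^i$ with probability proportional to the resulting $X_i$. Elsewhere it acts uniformly.

A positive $X_{i-1}$ is at least $1/N$. So each step of the second kind has likelihood ratio at most $(X_i/X_{i-1})(1-N/H^2)^{-1}$. These ratios telescope within each block, and the total ratio is at most
$$2p^{-\ell}(1-N/H^2)^{-H}\le4p^{-\ell}\le C.$$
Hence $\pi\in\Pi_C$.

Under $\pi$, the label $1$ never dies out in a type-$1$ block. So the reward is one unless some block ends with both labels present. For a fixed trajectory, two lineages in a block fail to merge with probability $(1-1/N)^{N^2}\le e^{-N}$. The probability that some block along it ends with both labels is therefore at most $\ell Ne^{-N}$. Averaging over uniform trajectories and changing measure to $\pi$ gives
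$$\mathbb E\big[\mathbf 1_{\mathcal G}(1-r(\pi))\big]\le C\ell Ne^{-N}\le0.01.\qquad∎$$

**Lemma D.2.** *An adaptive algorithm that makes at most $Q$ evaluations of $r$ guesses $\omega$ with probability at most $\frac12+Q(2/\sqrt N)^\ell$.*

*Proof.* We generate the instance only as it is needed. To evaluate a block on a new word $w$, draw the final individual and trace its ancestry backward. In generation $i$, the trace is at a *site* $(w_{\le i},j)$, where $j$ is an individual. While the type of the block has not been requested, use the first of the following rules that applies.

1. If an earlier trace visited this site, follow that trace to generation $0$.
2. If an earlier trace visited a site $(w',j)$, where $w'$ differs from $w_{\le i}$ only in its last state symbol, declare a *collision*. Request the type of the block, and use the rule for that type from then on.
3. Otherwise, draw a fresh uniform parent.

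Requesting a type means evaluating the preceding block on one word or, at level one, reading $\omega$. Before a collision, the parents drawn have distinct indices under either type. The procedure therefore generates the correct distribution.

Consider the $v$-th trace in a block that has had no collision. An earlier word can supply the $w'$ of rule 2 in at most one generation, namely the first in which it differs from $w$. Its trace visits one individual in that generation. A collision requires the new trace to reach that individual by a fresh uniform draw. So the conditional probability of a collision is at most $(v-1)/N$.

Let $E_j$ count the evaluations at level $j$, and let $E_0$ count the requests for $\omega$. Then $E_\ell\le Q$, and $E_{j-1}$ is at most the number of level-$j$ blocks with a collision. At most $E_j/\sqrt N$ blocks receive more than $\sqrt N$ evaluations. Each trace with $v\le\sqrt N$ causes a collision with conditional probability at most $1/\sqrt N$. Hence
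$$\mathbb E\,E_{j-1}\le\frac2{\sqrt N}\,\mathbb E\,E_j.$$
So $\omega$ is read with probability at most $Q(2/\sqrt N)^\ell$. Until it is read, the interaction does not depend on $\omega$. ∎

*Proof of Theorem 4.5.* A comparison or an evaluation of $\mathbb T$ can be simulated with two evaluations of $r$. Lemma D.2 thus applies with $Q\le H^{\ell/12}/5$. It shows that the first action of any executed trajectory has parity $\omega$ with probability at most $0.7$.

By Lemma D.1, every executed trajectory has expected reward at most $0.7+0.01+0.02=0.73$. Since
$$\mathbb T(\pi,\pi_1)+\mathbb T(\pi,\pi_2)-1=r(\pi)-\tfrac12\big(r(\pi_1)+r(\pi_2)\big),$$
each episode contributes at least $0.98-0.73=1/4$ to the expected regret. ∎

## E. Auxiliary Lemmas

The first lemma combines the argument of Khas'minskii (1959) with the Gibbs variational inequality.

**Lemma E.1.** *Let $F\ge0$ be a function of histories, and let $B>0$. Suppose that $\mathbb E_\pi[\sum F\mid x]\le B$ for all $x$. Then, for every policy $\rho$ and history $x$,*
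$$\mathbb E_\rho\Big[\sum F\ \Big|\ x\Big]\le4B\Big(1+\mathbb E_\rho\Big[\sum\mathrm{KL}(\rho\|\pi)\ \Big|\ x\Big]\Big).$$

*Proof.* Put $u_i=F(x_i)/(2B)\in[0,\frac12]$. Let $Z\ge1$ be the maximum of $\mathbb E_\pi[\prod_{i\ge h}(1+u_i)\mid x_h]$ over all histories. The identity
$$\prod_{i\ge h}(1+u_i)=1+\sum_{i\ge h}u_i\prod_{j>i}(1+u_j)$$
and the tower property give $Z\le1+Z/2$, so $Z\le2$. Since $1+u\ge e^{u/2}$ on $[0,1]$, it follows that $\mathbb E_\pi[\exp(\sum F/(4B))\mid x]\le2$.

Apply the inequality $\mathbb E_{P_1}Y\le\mathrm{KL}(P_1\|P_2)+\log\mathbb E_{P_2}e^Y$ with $Y=\sum F/(4B)$, where $P_1$ and $P_2$ are the laws of the continuation of $x$ under $\rho$ and $\pi$. The two laws share their transitions, so the chain rule gives $\mathrm{KL}(P_1\|P_2)=\mathbb E_\rho[\sum\mathrm{KL}(\rho\|\pi)\mid x]$. ∎

**Lemma E.2** (Ayoub et al., 2020, Theorem 5; Osband & Van Roy, 2014, Proposition 6). *Let $\mathcal F$ be a class of $[0,1]$-valued functions containing $f^*$. Suppose adaptively chosen data $(z_p,y_p)$ arrive in $K$ batches of size $v$, where $y_p\in[0,1]$ has mean $f^*(z_p)$ given $z_p$ and the past. Let $d$ and $\mathcal N$ bound the Eluder dimension and the sup-norm covering number at scale $1/(vK)$.*

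*Define $\mathcal B_k$ and $w_k$ from the first $k-1$ batches as in Section 4.1, with $\iota\ge c\log(vK\mathcal N/\delta)$ for a large absolute constant $c$. Then, with probability at least $1-\delta$, $f^*\in\mathcal B_k$ for all $k$. Moreover,*
$$\sum_{k=1}^K\ \sum_{p\in\text{batch }k}w_k(z_p)=O\big(1+vd+\sqrt{d\,\iota\,vK}\big).$$
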